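\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\allowdisplaybreaks

\begin{document}

\title{Closed Forms for the Kullback-Leibler Divergence and Fisher Information of Hidden Markov Models:\\ A Gaussian Dichotomy for Two Classes of State Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kullback-Leibler divergence rate of a linear Gaussian state space model has a closed form. We prove that this property characterizes the Gaussian case within two classes of general hidden Markov models. The signal is a weighted sum of $k$ independent Gaussian first-order autoregressions, parametrized by its amplitude and the $k$ autoregressive coefficients. It is observed either in additive noise whose score is analytic and Lipschitz in a strip, or through a natural exponential family satisfying a growth condition. Unless the noise is normal, no formula built from algebraic operations, differentiation, quadrature and arbitrary smooth functions of $k$ variables gives the divergence on a one-sided neighborhood of zero amplitude. For the non-normal exponential families, and for stochastic volatility, no entry of the Fisher information matrix satisfies an algebraic partial differential equation on such a neighborhood. The same holds for positive reversible finite chains, with the eigenvalues as parameters, when the signal involves every nonconstant eigenfunction and the observation score is regular and not normal. It also holds for the information about the switching rate of a symmetric two-state chain in normal noise. The proofs locate poles at roots of unity in the weak-signal expansion of the expected log likelihood.
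\end{abstract}

\noindent\textbf{Keywords:} Boltzmann machine, closed form, Cram\'er-Rao bound, Fisher information, hidden Markov model, hypertranscendence, Kullback-Leibler divergence, stochastic volatility.

\section{Introduction}\label{sec:intro}

Likelihood theory for a hidden Markov model (HMM) is expressed through two functions of the parameter. The Kullback-Leibler (KL) divergence governs testing, change detection and model selection. The Fisher information gives the limiting covariance of the maximum likelihood estimator \cite{BRR}. Both are needed for Markov switching models \cite{Hamilton}, stochastic volatility \cite{Taylor}, state space models with heavy-tailed or count observations \cite{DK}, and temporal restricted Boltzmann machines \cite{SHT}. In these applications they are found by simulation or numerical approximation; see, for instance, \cite{FM}.

To fix ideas, let $\{X_i\}$ be a stationary Markov chain whose transition kernel depends on $\lambda\in\mathbf R^k$, and let $S(X_i)$ be a real signal. Given the chain, the observations $Y_i$ are independent with densities $f(y\,|\,\delta S(X_i))$ with respect to a probability measure $\nu$. We take $f(\cdot\,|\,0)=1$, so that $\nu$ is the law of pure noise. With $\theta=(\delta,\lambda)$, the likelihood is
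\[
L_n(\theta;y_{1:n})=E^{\theta}\prod_{i=1}^n f(y_i\,|\,\delta S(X_i)).
\]
Put $H_n(\theta,\theta')=E^\theta\log L_n(\theta';Y_{1:n})$. The KL-divergence and the Fisher information are
\begin{equation}\label{KI}
K(\theta,\theta')=\lim_{n\to\infty}\frac{H_n(\theta,\theta)-H_n(\theta,\theta')}{n},\qquad
I(\theta)=\lim_{n\to\infty}\frac1n\,\frac{\partial^2H_n(\theta,\theta')}{\partial\theta\,\partial\theta'^{\,t}}\Big|_{\theta'=\theta}.
\end{equation}

Fuh, Kao and Pang \cite{FKP} characterize such limits as expectations under the invariant measure of an enlarged Markov chain. For Gaussian autoregressive-moving average models, their characterization leads to the known Kalman filter expressions. For Boltzmann machines they remark that an explicit form is unavailable, and they turn to Monte Carlo methods. This contrast raises the question studied here. Is the invariant measure unavoidable outside the linear Gaussian model, or have the formulas merely not been found?

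For the entropy of finite-state models, Blackwell \cite{Blackwell} already suggested that the answer is intrinsically complicated; see \cite{JC,Ordentlich} for later accounts. Published work gives analyticity \cite{HM,TD}, expansions at high and low noise \cite{Pfister,ZKD}, and bounds \cite{Ordentlich}. None of these results excludes a formula. There are also theorems on the nonexistence of finite-dimensional filters \cite{HMS}. They concern a different property, since every finite chain has such a filter. We know of no earlier result that decides, within a class of general-state models, which members admit a closed form for \eqref{KI}.

We give such a result for Gaussian autoregressive signals, observed in analytic additive noise or through a natural exponential family, under the regularity conditions of Section~\ref{sec:cond}. Near $\delta=0$, the divergence has a closed form if and only if the noise is normal. The notion of closed form is generous, as every smooth function of one variable is admitted as a building block. For the non-normal exponential families, for stochastic volatility, and for a class of finite reversible chains, we prove more: each entry of $I$ is algebraically independent of its own partial derivatives, jointly to all orders. It follows that no finite list of special functions can express the Fisher information of all HMMs.

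The proof expands $\lim H_n/n$ in the amplitudes. The coefficients are rational in $\lambda$, and we compute their first poles at roots of unity. An algebraic differential equation allows only finitely many of these poles. For exponential families, their absence forces almost all cumulants to vanish, and Marcinkiewicz's theorem gives normality. For additive noise it forces equality in the one-observation Cram\'er-Rao inequality, with the same conclusion.

Several ideas come from other fields. Accumulating poles were proposed as a test of solvability by Guttmann and Enting \cite{GE}. The test is rigorous for linear differential equations \cite{BR}, and nonlinear equations for the Ising model are discussed in \cite{GJMP}. Our criterion combines it with a recursion of Hurwitz \cite{Hurwitz}. The passage from differential equations to superpositions follows Hilbert and Ostrowski \cite{Ostrowski}. Replicas, Wigner's $2n+1$ rule and linked clusters are standard in perturbation theory, and resonances at roots of unity occur in weak-disorder expansions \cite{DG}. We use replicas only through polynomial interpolation. Our forgetting estimate is in the spirit of Whiteley \cite{Whiteley}.

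Section~\ref{sec:main} contains the conditions and the results, Section~\ref{sec:ex} treats three groups of examples, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix. They do not use the conditions or theorems of \cite{FKP}.

\section{Main Results}\label{sec:main}

We first describe the models and define closed forms. We then state three lemmas, followed by the theorems that rest on them.

\subsection{Notations and Conditions}\label{sec:cond}

The signal is $S(x)=\sum_{j=1}^kc_j\phi_j(x)$, with fixed real $c_j\neq0$. The chain is of one of two types.

\begin{itemize}
\item[(G)] $X_i\in\mathbf R^k$ and $\phi_j(x)=x_j$. The coordinates are independent stationary Gaussian first-order autoregressions with mean zero, variance one and coefficients $\lambda_j\in(-1,1)$.
\item[(F)] $X_i$ has $k+1$ states and a fixed positive stationary law $\pi$. The functions $1,\phi_1,\dots,\phi_k$ are a fixed orthonormal basis of $L^2(\pi)$, and
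\[
p_\lambda(x,x')=\pi(x')\Big\{1+\sum_j\lambda_j\phi_j(x)\phi_j(x')\Big\}>0 .
\]
\end{itemize}
Every positive reversible transition matrix has the form in (F). In both cases the chain is reversible, and $\delta S(X_i)$ has autocovariance
\[
\Gamma_\theta(i)=\delta^2\sum_jc_j^2\lambda_j^{\,i},\qquad i\ge0 .
\]

Write $f(y|z)=e^{g(y,z)}$, where $g$ is infinitely differentiable in $z$ and $g(y,0)=0$. Let $T(y)=\partial_zg(y,0)$ be the observation score. The following conditions are in force throughout.

\medskip
C1. $\partial_z^2g$ is bounded above.

\medskip
C2. There are a function $w(y)\ge1$ and constants $C_j$ such that $|g(y,z)|\le C_0w(y)e^{C_0|z|}$ and, for all $j\ge1$,
\[
|\partial_z^jg(y,z)|\le C_j\{w(y)+|z|+|g(y,z)|\}^{C_j},\qquad
\int w(y)^jf(y|z)\,\nu(dy)\le C_je^{C_j|z|}.
\]

\medskip
Under (F), C1 is not required, and C2 is required only for $z$ near $0$. The two classes in our dichotomy are as follows.

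\begin{itemize}
\item[(A)] \emph{Additive noise.} $Y_i=\delta S(X_i)+\epsilon_i$, where the noise law $\nu$ has Lebesgue density $e^{-U}$. The function $U$ extends holomorphically to a strip around the real axis, and $U''$ is bounded on that strip.
\item[(E)] \emph{Natural exponential family.} $\nu$ is a nondegenerate law on $\mathbf R$, and $g(y,z)=zy-\chi(z)$ with $\chi(z)=\log\int e^{zy}\nu(dy)$. Condition C2 is assumed, and C1 is automatic.
\end{itemize}

Class (A) satisfies C1 and C2 with $w=1+|T|$. Indeed, $g(y,z)=U(y)-U(y-z)$, the score $T=U'$ is Lipschitz, and its derivatives are bounded by Cauchy's estimates. Integrating $f(y|z)\ge\exp\{zT(y)-Cz^2\}$ shows that $T$ is sub-Gaussian under $\nu$. No moment of the noise itself is needed.

Let $F$ be a smooth function on an open set. We call $F$ \emph{hypertranscendental} if the coordinates, $F$, and all partial derivatives of $F$ are algebraically independent over $\mathbf R$. Equivalently, $F$ satisfies no nontrivial algebraic partial differential equation on that set.

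For $j\geq1$, we call $F$ \emph{$j$-representable} if there are a dense open subset and a constant $C$ with the following property. For every $r\ge1$, one can choose at most $Cr^j$ functions on the subset such that all derivatives of $F$ of order at most $r$ are polynomials in them. We say that $F$ \emph{has a closed form} if it is $1$-representable.

\begin{remark}\label{rem:closed}
The $j$-representable functions contain the coordinates and the constants. By the chain rule, the class is closed under the following operations:
\begin{itemize}
\item[(a)] sums, products, quotients, and taking a simple root of a polynomial with coefficients in the class;
\item[(b)] differentiation, and quadrature, by which we mean recovering a function from its gradient;
\item[(c)] substitution into an arbitrary smooth function of $j$ variables.
\end{itemize}
For a simple root, one adjoins the root and the reciprocal of the derivative of the polynomial at the root. For (c), one adjoins the $O(r^j)$ derivatives of the outer function. Thus a closed form may contain logarithms, gamma and zeta functions, Bessel functions of fixed order, or any new function of one variable.

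A function of $k+1$ variables has $\binom{r+k+1}{k+1}$ derivatives of order at most $r$. Polynomials that outnumber their variables are algebraically dependent. Hence a hypertranscendental function of $k+1$ variables is not $k$-representable.
\end{remark}

\subsection{Preliminary Results}

The first lemma shows that the limits in \eqref{KI} exist and are smooth across $\delta=0$.

\begin{lemma}\label{lem:smooth}
Every parameter point $(0,\lambda^\circ)$ has a neighborhood $\mathcal U=(-\delta_0,\delta_0)\times O$ such that $H_n/n$ converges on $\mathcal U\times\mathcal U$ to a smooth function $H$, locally uniformly with all derivatives. Also, $n^{-1}\log L_n(\theta')\to H(\theta,\theta')$ almost surely under $P^\theta$.
\end{lemma}

We fix such a box $\mathcal U$, which may be arbitrarily small, and put $\mathcal U_+=\mathcal U\cap\{\delta>0\}$. As an argument of $K$ or $H$, the symbol $0$ denotes the pure noise model $\delta=0$.

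For a multi-index $\gamma=(\gamma_1,\dots,\gamma_r)$, define
\begin{equation}\label{kappa}
v(z_1,\dots,z_r)=\int\prod_{a=1}^rf(y|z_a)\,\nu(dy),\qquad \kappa_\gamma=\partial^\gamma\log v(0).
\end{equation}
Here $v$ is the formal power series obtained by integrating term by term. Zero entries of $\gamma$ may be dropped, and $\kappa_\gamma=0$ if only one entry is nonzero. If $\gamma$ consists of $N$ ones, then $\kappa_\gamma$ is the $N$th cumulant of $T$ under $\nu$, which we denote by $\tau_N$. For $m\ge0$ and $l\ge1$, put
\begin{equation}\label{b}
b_{m,l}=\sum_{p=1}^l\frac{(-1)^{p-1}}p\sum_{\substack{\gamma_1+\dots+\gamma_p=l\\ \gamma_1,\dots,\gamma_p\ge1}}\frac{\kappa_{m,\gamma_1,\dots,\gamma_p}^2}{m!\,\gamma_1!\cdots\gamma_p!}.
\end{equation}
Under (G) all terms are kept. Under (F) we keep only those with $m,\gamma_1,\dots,\gamma_p\le1$.

Let $H^{(n)}$ be the homogeneous part of degree $n$ in the Taylor series of $H$ at $\delta=\delta'=0$. A rational function is \emph{regular} at a complex point if it can be written with a denominator that does not vanish there. The second lemma identifies the first singular term of the expansion.

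\begin{lemma}\label{lem:res}
The coefficients of $H^{(n)}$ are rational functions of $(\lambda,\lambda')$. Let $N\ge2$, and let $\omega\in\mathbf C^{2k}$ be a point at which no monomial in $(\lambda,\lambda')$ of degree $1,\dots,N-1$ equals $1$. Then $H^{(n)}$ is regular at $\omega$ for $n<2N$, and so is
\begin{equation}\label{res}
H^{(2N)}-\sum_{m+l=N}b_{m,l}\sum_{i\ge1}\Gamma_\theta(i)^m\,\Gamma_{\theta'}(i)^l .
\end{equation}
The sum over $i$ is a finite combination of geometric series and is read as a rational function.
\end{lemma}

For a vector $\alpha$ of positive integers, write $\alpha=M\beta$, where $M$ is the greatest common divisor of the entries. A \emph{resonance of type $\alpha$} is an irreducible hypersurface $\{\lambda^\beta=\zeta\}$ in $\mathbf C^k$, where $\zeta$ is a primitive $M$th root of unity. The third lemma converts poles along resonances into hypertranscendence.

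\begin{lemma}\label{lem:crit}
Let $F=\sum_na_n(\lambda)\delta^n$ be a formal series with $a_n\in\mathbf C(\lambda)$. Suppose that there are infinitely many $N$, and integers $n_N\to\infty$, with the following property. For each $\alpha$ with $|\alpha|=N$ and all $\alpha_j\ge2$, there is a resonance of type $\alpha$ along which $a_{n_N}$ has a pole and no earlier coefficient has one. Then $F$ satisfies no nontrivial algebraic partial differential equation with coefficients in $\mathbf C[\lambda][[\delta]]$.
\end{lemma}

\subsection{Main Results}

Our first theorem characterizes the linear Gaussian model.

\begin{theorem}\label{thm:KL}
Let the signal be of type {\rm(G)} and the observations of class {\rm(A)} or {\rm(E)}. Then $K$ has a closed form on $\mathcal U_+\times\mathcal U_+$ if and only if $\nu$ is normal. If $\nu$ is not normal, then $K$ is not even $k$-representable there.
\end{theorem}

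For exponential families the dichotomy is visible in each single entry of the Fisher information.

\begin{theorem}\label{thm:Fisher}
Let the signal be of type {\rm(G)}.
\begin{enumerate}
\item[(i)] Let the observations be of class {\rm(E)}. If $\nu$ is normal, every entry of $I$ is an algebraic function. Otherwise $K(\theta,0)$, $K(0,\theta)$ and every entry of $I(\theta)$ are hypertranscendental on $\mathcal U_+$.
\item[(ii)] These functions are also hypertranscendental on $\mathcal U_+$ in the stochastic volatility model $Y_i=e^{\delta S(X_i)/2}\epsilon_i$, with standard normal $\epsilon_i$.
\end{enumerate}
\end{theorem}

The third theorem concerns finite chains. Its second part shows that normal noise alone does not produce a formula.

\begin{theorem}\label{thm:finite}
\begin{enumerate}
\item[(i)] Let the signal be of type {\rm(F)}, and suppose that $T$ is neither normal nor constant under $\nu$. Then $K(\theta,0)$, $K(0,\theta)$ and every entry of $I(\theta)$ are hypertranscendental on $\mathcal U_+$.
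\item[(ii)] Let $X_i=\pm1$ switch with probability $(1-\lambda)/2$, and let $Y_i=\delta X_i+\epsilon_i$ with standard normal $\epsilon_i$. Then $K(\theta,0)$, $K(0,\theta)$ and $I_{\lambda\lambda}(\theta)$ are hypertranscendental on $\mathcal U_+$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] For every $k$, there is an HMM with $k+1$ states and binary observations in which no entry of $I$ is $k$-representable on $\mathcal U_+$. Hence no finite list of smooth special functions, each of any finite number of variables, expresses the Fisher information of all finite HMMs by substitution and operations {\rm(a)} and {\rm(b)} of Remark~\ref{rem:closed}.
\item[(ii)] The functions shown to be hypertranscendental in Theorems~\ref{thm:Fisher} and~\ref{thm:finite} satisfy no algebraic partial differential equation on $\mathcal U_+$ even if the coefficients may be polynomials in $\theta$ and in finitely many finite-sample functions $H_n(\theta,\theta)$, $H_n(0,\theta)$, finite-sample Fisher informations, and their derivatives. Here we require some coefficient to have a nonzero Taylor series at $\delta=0$.
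\end{enumerate}
\end{corollary}

\begin{remark}
Since $\mathcal U$ is arbitrary, the negative results apply to any formula whose domain includes a one-sided neighborhood of some point $(0,\lambda^\circ)$. In particular, they apply to formulas for the whole parameter space. They do not concern individual parameter values or formulas confined to a region away from $\delta=0$. Nor do they exclude infinite series, or integrals against invariant measures as in \cite{FKP}.
\end{remark}

\section{Examples}\label{sec:ex}

\begin{example} Linear State Space Models.

Take (G) with $k=1$ and $Y_i=\delta X_i+\epsilon_i$. For standard normal noise, the spectral formula \eqref{spectral} below gives
\[
K(\theta,0)=\frac{\delta^2}2-\frac12\log\frac{a+\sqrt{a^2-4\lambda^2}}2,\qquad a=1+\lambda^2+\delta^2(1-\lambda^2).
\]
The leading term is $\delta^4\{\frac14+\frac12\lambda^2/(1-\lambda^2)\}$. This agrees with \eqref{res}, because $b_{1,1}=1$ and $b_{0,2}=-\frac12$.

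Class (A) also contains the logistic law, the Cauchy law, all Student laws, and mixtures of two distinct normal laws with a common variance. By Theorem~\ref{thm:KL}, none of them has a closed form for $K$, however close the law is to the normal one.
\end{example}

\begin{example} Counts, Binary Responses and Stochastic Volatility.

For Poisson observations with log intensity $\delta S(X_i)$, we have $g(y,z)=zy-e^z+1$. Condition C2 holds with $w=1+y$, since $e^z\le1+|zy|+|g|$. All cumulants $\tau_N$ with $N\ge2$ equal one. For $k=1$ and $c_1=1$, the first pole of the expansion of $K(0,\theta)$ at a primitive $N$th root of unity is that of
\[
\frac{\delta^{2N}}{N!}\,\frac{\lambda^N}{1-\lambda^N}.
\]
Condition C2 also holds whenever $\nu$ has bounded support, because all derivatives of $\chi$ are then bounded. This covers dynamic logistic and binomial models.

In the stochastic volatility model, $g(y,z)=-z/2+y^2(1-e^{-z})/2$ is concave in $z$. Condition C2 holds with $w=1+y^2$, since $y^2e^{-z}/2\le|g|+|z|+y^2$. Theorem~\ref{thm:Fisher} applies to each of these models, with any number of factors.
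\end{example}

\begin{example}\label{ex:TRBM} Temporal Restricted Boltzmann Machines and Markov Switching.

Consider one hidden and one visible unit, both with values $\pm1$, and
\[
P(y_i,x_i\,|\,x_{i-1})\propto\exp(\delta y_ix_i+W'x_ix_{i-1}).
\]
This is a model of type (F) with $\lambda=\tanh W'$ and $g(y,z)=zy-\log\cosh z$. The score takes two values, so Theorem~\ref{thm:finite}(i) applies. The lack of explicit forms noted in \cite{FKP} is therefore unavoidable for the smallest such machine.

The two parts of Theorem~\ref{thm:finite} together cover the symmetric two-state chain observed through any nondegenerate natural exponential family whose natural parameter set has $0$ in its interior. Part (ii) is a switching-mean model of Hamilton's type \cite{Hamilton}, without autoregressive lags.
\end{example}

\section{Conclusion}\label{sec:conc}

For Gaussian autoregressive signals with observations of class (A) or (E), a closed form for the KL-divergence near zero amplitude exists exactly when the model is linear Gaussian. In class (E) the same alternative holds for every entry of the Fisher information, which is either algebraic or hypertranscendental. The obstruction is explicit, and is given by the numbers \eqref{b}.

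We have not proved the corresponding alternative for the Fisher information in class (A), where the relevant combination of the numbers \eqref{b} has no evident sign. Non-Gaussian autoregressive signals and polynomial sensors also remain to be classified.

\appendix
\section{Appendix: Proofs of the Main Results}

We first derive the theorems from the lemmas, except for Theorem~\ref{thm:finite}(ii). We then prove Lemmas~\ref{lem:crit} and~\ref{lem:res}, Theorem~\ref{thm:finite}(ii), and finally Lemma~\ref{lem:smooth}, whose proof is independent of the rest.

\subsection{Proofs of Theorems \ref{thm:KL}, \ref{thm:Fisher} and \ref{thm:finite}(i), and of Corollary \ref{cor}}

Put
\[
A_N=\sum_{m+l=N}b_{m,l},\qquad B_N=\sum_{m+l=N}ml\,b_{m,l},\qquad
F_l(\theta)=\partial_{\delta'}^{2l}K(\theta,\theta')\big|_{\theta'=(0,\lambda)}.
\]

\begin{lemma}\label{lem:list}
The function $K(\theta,0)$ is hypertranscendental on $\mathcal U_+$ if $A_N\ne0$ for infinitely many $N$. The same holds for $K(0,\theta)$ with $b_{0,N}$ in place of $A_N$, for each entry of $I$ with $B_N$, and for $F_l$, $l\ge1$, with $b_{N-l,l}$.
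\end{lemma}

\begin{proof}
By Lemma~\ref{lem:smooth}, an equation on $\mathcal U_+$ is also satisfied by the Taylor series at $\delta=0$. So it suffices to check the hypothesis of Lemma~\ref{lem:crit}.

Let $|\alpha|=N$ with all $\alpha_j\geq2$. At a generic point $\lambda$ of a resonance of type $\alpha$, we have $\lambda^\gamma=1$ only when $\gamma$ is an integer multiple of $\alpha$. Thus Lemma~\ref{lem:res} applies at $\omega=(\lambda,\lambda)$. Differentiation and restriction to $\lambda'=\lambda$ preserve regularity. Now $K(\theta,0)=H(\theta,\theta)$ and $K(0,\theta)=-H(0,\theta)$. For these two functions and for $F_l$, the first coefficient that can be singular is therefore, up to a regular term, a nonzero multiple of the stated number times
\[
\sum_{i\ge1}\Big(\sum_jc_j^2\lambda_j^i\Big)^N=\sum_{|\gamma|=N}\frac{N!}{\gamma!}\,c^{2\gamma}\frac{\lambda^\gamma}{1-\lambda^\gamma}.
\]
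Exactly one term, $\gamma=\alpha$, has a pole along the resonance.

For $I$, differentiating \eqref{res} gives the singular part
\[
B_N\sum_{i\ge1}\Gamma_\theta(i)^{N-2}\,\nabla\Gamma_\theta(i)\,\nabla\Gamma_\theta(i)^t .
\]
Each entry of the sum is a Laurent monomial times $\sum_{|\gamma|=N}d_\gamma\sum_ii^e\lambda^{i\gamma}$, with $e\in\{0,1,2\}$. We have $d_\alpha>0$ because all $\alpha_j\ge2$. Again exactly one term has a pole.
\end{proof}

Marcinkiewicz's theorem \cite{Marc} states that a characteristic function of the form $\exp(\text{polynomial})$ is that of a normal or degenerate law. Suppose $T$ has only finitely many nonzero cumulants. Its moment series is then the Taylor series of the exponential of a polynomial, so it converges everywhere and the theorem applies. Hence, unless $T$ is normal or constant,
\begin{equation}\label{marc}
\tau_N\neq0\quad\text{for infinitely many }N.
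\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:finite}(i)]
Under (F), the only terms with $m+l=N$ are
\[
b_{0,N}=\frac{(-1)^{N-1}\tau_N^2}{N},\qquad b_{1,N-1}=\frac{(-1)^N\tau_N^2}{N-1}.
\]
So $A_N=(-1)^N\tau_N^2/\{N(N-1)\}$ and $B_N=(-1)^N\tau_N^2$. Apply \eqref{marc} and Lemma~\ref{lem:list}.
\end{proof}

The derivative of $\binom sp$ at $s=0$ is $(-1)^{p-1}/p$ for $p\ge1$. Grouping multi-indices by their nonzero entries therefore gives
\begin{equation}\label{gen}
\sum_{m+l=N}b_{m,l}u_0^mu^l=\frac{\partial}{\partial s}\Big|_{s=0}\ \sum_{\gamma_0+\dots+\gamma_s=N}\frac{\kappa_\gamma^2}{\gamma!}\,u_0^{\gamma_0}u^{N-\gamma_0}.
\end{equation}
The last sum is a polynomial in $s$ of degree at most $N$. Under (F) it is restricted to entries $\gamma_a\le1$.

\begin{proof}[Proof of Theorem \ref{thm:Fisher}]
Suppose first that $\nu$ is normal, in class (A) or (E). After an affine change of the observations, their spectral density, normalized to equal $1$ for standard white noise, is
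\[
h_\theta(x)=1+\tau_2\delta^2\sum_j\frac{c_j^2(1-\lambda_j^2)}{1-2\lambda_j\cos x+\lambda_j^2}.
\]
The classical formula for stationary Gaussian sequences \cite{Pinsker} reads
\begin{equation}\label{spectral}
K(\theta,\theta')=\frac1{4\pi}\int_{-\pi}^\pi\Big(\frac{h_\theta}{h_{\theta'}}-1-\log\frac{h_\theta}{h_{\theta'}}\Big)dx .
\end{equation}
Every derivative of $K$ of positive order is the integral of a rational function around the unit circle. It is real analytic in the parameters, and algebraic by the residue theorem. Hence $I$ is algebraic, and $K$ has a closed form by Remark~\ref{rem:closed}.

In class (E), $\log v=\chi(\sum z_a)-\sum\chi(z_a)$. For $N\ge2$, the last sum in \eqref{gen} is therefore
\[
\frac{\tau_N^2}{N!}\{(u_0+su)^N-u_0^N-su^N\}.
\]
Thus $b_{N-1,1}=\tau_N^2/(N-1)!$ and $b_{0,N}=-\tau_N^2/N!$, and the other coefficients vanish. So $A_N$, $B_N$ and $b_{0,N}$ are nonzero multiples of $\tau_N^2$. Since $T(y)=y-\chi'(0)$, part (i) follows from \eqref{marc} and Lemma~\ref{lem:list}.

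For stochastic volatility,
\[
\log v=-\frac12\sum_az_a-\frac12\log\Big\{1-\sum_a(1-e^{-z_a})\Big\}.
\]
Hence $2\kappa_\gamma$ is always an integer, and for $N\ge2$ and $m\ge1$,
\[
\tau_N=(N-1)!/2,\qquad\kappa_{m,1}=1/2,\qquad\kappa_{m,1,1}=2^{m-1}.
\]
Let $q$ be an odd prime. Among the terms of \eqref{b} with $m+l=q$, only $\tau_q^2/q$ has $q$ in its reduced denominator, because the term with the single entry $q$ vanishes. Therefore $A_q\ne0$ and $b_{0,q}\ne0$.

Next, by symmetry in $\gamma_1,\dots,\gamma_p$, the factor $l/p$ in $B_N$ may be replaced by $\gamma_1$. This gives
\[
B_N=\sum_{p\ge1}(-1)^{p-1}\sum_{\substack{m+\gamma_1+\dots+\gamma_p=N\\ m,\gamma_1,\dots,\gamma_p\ge1}}\frac{\kappa_{m,\gamma_1,\dots,\gamma_p}^2}{(m-1)!\,(\gamma_1-1)!\,\gamma_2!\cdots\gamma_p!}.
\]
For $N=q+2$, the terms whose denominators contain $q$ add up to
\[
\frac{2\kappa_{q+1,1}^2-\kappa_{q,1,1}^2}{q!}=\frac{1-2\cdot4^{q-1}}{2\,q!}.
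\]
The last numerator is $-1$ modulo $q$, so $B_{q+2}\neq0$. Lemma~\ref{lem:list} proves part (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:KL}]
The normal case was treated above. Suppose that $K$ is $k$-representable. We show that $\nu$ is normal.

Fix $l\ge0$. The $\binom{r+k+1}{k+1}$ derivatives of $F_l$ of order at most $r$ are restrictions of linear combinations of derivatives of $K$ of order at most $r+2l$. For large $r$, their number exceeds $C(r+2l)^k$. These combinations then satisfy a polynomial relation on a dense subset of $\mathcal U_+\times\mathcal U_+$. By continuity, the relation holds at $\theta'=(0,\lambda)$. So no $F_l$ is hypertranscendental. Since $F_0=K(\theta,0)$, Theorem~\ref{thm:Fisher} settles class (E).

In class (A), Lemma~\ref{lem:list} gives
\begin{equation}\label{vanish}
b_{m,1}=b_{m,3}=0\quad\text{for all large }m.
\end{equation}
Let $M(z)$, $W(z)$ and $C(z)$ be the mean, variance and third cumulant of $T(\epsilon+z)$, where $\epsilon\sim\nu$. They are real analytic on $\mathbf R$ by the strip condition. The first three $z$-derivatives of $g$ at $0$ are $T$, $-T'$ and $T''$. Also $W'(z)=2\Cov\{T'(\epsilon+z),T(\epsilon+z)\}$. Thus \eqref{kappa} gives
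\[
\kappa_{m,1}=M^{(m)}(0),\qquad\kappa_{m,1,1,1}=C^{(m)}(0),
\]
\[
\kappa_{m,2,1}=(C-\tfrac12W')^{(m)}(0),\qquad
\kappa_{m,3}=(C-\tfrac32W'+M'')^{(m)}(0).
\]

Since $m!\,b_{m,1}=M^{(m)}(0)^2$, condition \eqref{vanish} makes $M$ a polynomial. It is Lipschitz, hence affine. Integration by parts gives $M(0)=0$ and
\begin{equation}\label{CR}
M'(z)=\Cov\{T(\epsilon+z),T(\epsilon)\}.
\end{equation}
So $M(z)=\tau_2z$ and $M''=0$. Writing $c=C^{(m)}(0)$ and $d=-\frac12W^{(m+1)}(0)$, we obtain
\[
m!\,b_{m,3}=\tfrac16(c+3d)^2-\tfrac12(c+d)^2+\tfrac13c^2=d^2 .
\]
By \eqref{vanish}, $W$ is a polynomial as well.

If $L$ is a Lipschitz constant of $T$, then
\[
|T(\epsilon+z)-T(\epsilon)-T(z)+T(0)|\le2L\min(|\epsilon|,|z|).
\]
Dominated convergence gives $W(z)=o(z^2)$ as $|z|\to\infty$. A nonnegative polynomial with this property is constant, so $W\equiv\tau_2$. Together with \eqref{CR}, this is the case of equality in the Cram\'er-Rao inequality:
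\[
\Var\{T(\epsilon+z)-T(\epsilon)\}=\tau_2+\tau_2-2\tau_2=0 .
\]
Hence $T(y+z)-T(y)=\tau_2z$ for all $y$ and $z$. So $U$ is quadratic, and $\nu$ is normal.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For (i), combine a signal of type (F) with the binary observations of Example~\ref{ex:TRBM}, and use Theorem~\ref{thm:finite}(i) and Remark~\ref{rem:closed}. For (ii), the Taylor coefficients of each $H_n$ in $(\delta,\delta')$ are polynomials in $(\lambda,\lambda')$, by \eqref{interp} and \eqref{transfer} below. Every hypertranscendence statement is obtained from Lemma~\ref{lem:crit}, which allows coefficients in $\mathbf C[\lambda][[\delta]]$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:crit}}

Suppose that an equation exists. After multiplication by a power of $\delta$, it is a nonzero polynomial $P$ in the derivatives $D^{j,\gamma}F=(\delta\partial_\delta)^j\partial_\lambda^\gamma F$. Choose $P$ of least total degree in these derivatives. Its partial derivatives, evaluated at $F$, are series $P_{j,\gamma}\in\mathbf C(\lambda)[[\delta]]$. By minimality they are not all zero. Let $e$ be their least order in $\delta$, and let $p_{j,\gamma}(\lambda)$ be their coefficients of $\delta^e$.

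Let $F_{<n}$ be the sum of the terms of $F$ of order less than $n$. Expand $P(F_{<n})$ around $F$. The nonlinear terms are $O(\delta^{2n})$, so for $n>e$,
\begin{equation}\label{hurwitz}
\sum_{j,\gamma}p_{j,\gamma}(\lambda)\,n^j\,\partial_\lambda^\gamma a_n=-[\delta^{n+e}]\,P(F_{<n}).
\end{equation}
Let $d(\lambda)$ be a common denominator of the $p_{j,\gamma}$, and let $J$ be the largest $|\gamma|$ for which some $p_{j,\gamma}\neq0$. Define the nonzero polynomial
\[
\sigma(n,\lambda,\xi)=d(\lambda)\sum_j\sum_{|\gamma|=J}p_{j,\gamma}(\lambda)\,n^j\xi^\gamma .
\]
Its coefficients lie in a finitely generated subfield $\mathbf F$ of $\mathbf C$.

Take $n=n_N>e$, a vector $\alpha=M\beta$ as in the hypothesis, and its resonance $\{h=0\}$, where $h=\lambda^\beta-\zeta$. The right side of \eqref{hurwitz} has no pole along this hypersurface. Write $a_n=a/h^p$, where $p\ge1$ and $a$ has neither a zero nor a pole along it. After multiplication by $d$, the left side of \eqref{hurwitz} is
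\[
(-1)^Jp(p+1)\cdots(p+J-1)\,\frac{\sigma(n,\lambda,\nabla h)\,a}{h^{p+J}}
\]
plus terms with poles of lower order. Hence $\sigma(n,\lambda,\nabla h)=0$ on $\{h=0\}$. There $\nabla h$ is proportional to $(\alpha_j/\lambda_j)_j$. So $h$ divides the polynomial
\[
\Pi_\alpha(\lambda)=(\lambda_1\cdots\lambda_k)^J\,\sigma(n_N,\lambda,\alpha_1/\lambda_1,\dots,\alpha_k/\lambda_k)\in\mathbf F[\lambda].
\]
The degree of $\Pi_\alpha$ is at most a constant $D$ that does not depend on $N$ or $\alpha$.

Every conjugate of $h$ over $\mathbf F$ also divides $\Pi_\alpha$. If $\Pi_\alpha\ne0$, it follows that $|\beta|\,[\mathbf F(\zeta):\mathbf F]\le D$. The field $\mathbf F$ has finite degree $d_0$ over a purely transcendental extension of $\mathbf Q$, over which cyclotomic polynomials remain irreducible. So $[\mathbf F(\zeta):\mathbf F]\ge\varphi(M)/d_0$, where $\varphi$ is Euler's function. This bounds both $|\beta|$ and $M$, and hence $N=M|\beta|$.

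For large $N$ we conclude that $\Pi_\alpha=0$ for all $\alpha$ with $|\alpha|=N$ and $\alpha_j\ge2$. When $N-2k\ge J$, a polynomial of degree at most $J$ that vanishes on this lattice simplex vanishes on the hyperplane $\sum\xi_j=N$. By homogeneity in $\xi$, it follows that $\sigma(n_N,\cdot,\cdot)=0$. This holds for infinitely many values $n_N$, so $\sigma=0$, a contradiction. \qed

\subsection{Proof of Lemma \ref{lem:res}}\label{sec:replica}

All series in this proof are formal series in $(\delta,\delta')$. A superscript $(m)$ denotes the homogeneous part of degree $m$.

\medskip
\emph{Step 1: interpolation.} Define
\[
Z_n(s)=\int L_n(\theta)L_n(\theta')^s\,d\nu^{\otimes n}
\]
by termwise integration. The series $L_n$ has constant term one, so $(\log Z_n(s))^{(m)}$ is a polynomial in $s$ of degree at most $m$. We have $Z_n(0)=1$, and $\partial_sZ_n(0)$ is the Taylor series of $H_n$. Differentiation under the integral is justified in Section~\ref{sec:smooth}. Choose constants $e_{m,s}$ such that $P'(0)=\sum_{s=0}^me_{m,s}P(s)$ for all polynomials $P$ of degree at most $m$. Then
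\begin{equation}\label{interp}
H_n^{(m)}=\sum_{s=0}^me_{m,s}\,(\log Z_n(s))^{(m)}.
\end{equation}

Fix an integer $s\ge0$. Take independent copies of the chain, called replicas and indexed by $a=0,\dots,s$. Their parameters are $\theta_0=\theta$ and $\theta_a=\theta'$ for $a\ge1$. Let $Q$ be their joint transition operator, and let $\langle\cdot,\cdot\rangle$ be the bilinear form of their joint stationary law. Let $V$ be multiplication by $v(\delta_0S(x_0),\dots,\delta_sS(x_s))$. Both operators are symmetric, and
\begin{equation}\label{transfer}
Z_n(s)=\langle1,(VQ)^n1\rangle .
\end{equation}

They act on the orthogonal sum of finite-dimensional spaces $\mathcal P_m$, which we call levels. Under (G), $\mathcal P_m$ is spanned by the products of Hermite polynomials of total degree $m$. Under (F), it is spanned by the products of $m$ factors $\phi_j(x_a)$ with distinct $a$. The operator $Q$ is diagonal in this basis, and its eigenvalues on $\mathcal P_m$ are monomials of degree $m$ in $(\lambda,\lambda')$. Multiplication by $V^{(m)}$ raises the level by at most $m$.

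\medskip
\emph{Step 2: the leading eigenvalue.} There are unique series $\psi$ and $\Lambda$, with constant terms one, such that $VQ\psi=\Lambda\psi$ and $\langle1,\psi\rangle=1$. They are determined by
\begin{equation}\label{rec}
(1-Q)\psi^{(m)}+\Lambda^{(m)}=\sum_{i=1}^mV^{(i)}Q\psi^{(m-i)}-\sum_{i=1}^{m-1}\Lambda^{(i)}\psi^{(m-i)}.
\end{equation}
Their coefficients are rational in $(\lambda,\lambda')$, and $\psi^{(m)}$ has level at most $m$.

For real parameters, put $c=1/\langle Q\psi,\psi\rangle$ and $\eta_n=(VQ/\Lambda)^n(1-c\psi)$. By symmetry, $\langle Q\psi,\eta_n\rangle=0$ for all $n$. We claim that $\eta_n^{(m)}\to0$ for each $m$. Assume this for lower orders. Then $\langle1,\eta_n^{(m)}\rangle\to0$ and $\eta_{n+1}^{(m)}-Q\eta_n^{(m)}\to0$. Since $\eta_n^{(m)}$ has level at most $m$ and $Q$ is a strict contraction on levels $1,\dots,m$, the claim follows.

Thus $Z_n(s)/\Lambda^n\to c$ coefficientwise. By \eqref{interp} and Lemma~\ref{lem:smooth},
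\begin{equation}\label{Hlambda}
H^{(m)}=\sum_{s=0}^me_{m,s}\,(\log\Lambda(s))^{(m)}.
\end{equation}
This proves rationality.

\medskip
\emph{Step 3: the first pole of $\Lambda$.} Suppose that $\psi^{(m)}$ is regular at $\omega$ for $m<j$, where $j\ge1$. Let $\tilde\psi$ be the sum of these terms. The operator $B=QVQ-\Lambda Q$ is symmetric and annihilates $\psi$. Hence $\langle\tilde\psi,B\tilde\psi\rangle=\langle\psi-\tilde\psi,B(\psi-\tilde\psi)\rangle$, which gives
\[
\Lambda\langle\tilde\psi,Q\tilde\psi\rangle=\langle\tilde\psi,QVQ\tilde\psi\rangle+\langle\psi^{(j)},Q(1-Q)\psi^{(j)}\rangle+\text{terms of order above }2j.
\]
The series $\langle\tilde\psi,Q\tilde\psi\rangle$ is regular with constant term one. Therefore $(\log\Lambda)^{(m)}$ is regular for $m<2j$, and
\begin{equation}\label{wigner}
(\log\Lambda)^{(2j)}\equiv\langle\psi^{(j)},Q(1-Q)\psi^{(j)}\rangle .
\end{equation}
Here $\equiv$ means equality up to a function regular at $\omega$. Under the hypothesis of the lemma, \eqref{rec} shows that we may take $j=N$. It also shows that the components of $\psi^{(N)}$ below level $N$ are regular.

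\medskip
\emph{Step 4: the top level.} For $u\in\mathcal P_m$ and $u'\in\mathcal P_l$, let $u\diamond u'$ be the projection of $uu'$ on $\mathcal P_{m+l}$. Under (G), this product adds the indices of monic Hermite polynomials. Under (F), it multiplies basis elements that involve disjoint sets of replicas, and is zero otherwise. In both cases it is commutative and associative, and $Q(u\diamond u')=Qu\diamond Qu'$.

Let $\bar\psi$ and $\bar V$ be obtained by keeping only level $m$ at each order $m$. The top level of \eqref{rec} reads $\bar\psi=\bar V\diamond Q\bar\psi$. Taking formal logarithms for the product $\diamond$, we get
\[
(1-Q)\log_\diamond\bar\psi=\log_\diamond\bar V=\sum_m\rho_m,\qquad
\rho_m=\sum_{|\gamma|=m}\frac{\kappa_\gamma}{\gamma!}\prod_a\{\delta_aS(x_a)\}^{\diamond\gamma_a}.
\]
The difference between $\bar\psi^{(N)}$ and $(\log_\diamond\bar\psi)^{(N)}$ involves only lower orders. So $\psi^{(N)}\equiv(1-Q)^{-1}\rho_N$, and \eqref{wigner} becomes
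\[
(\log\Lambda)^{(2N)}\equiv\langle\rho_N,Q(1-Q)^{-1}\rho_N\rangle=\sum_{i\ge1}\langle\rho_N,Q^i\rho_N\rangle .
\]

For one replica, $\langle(\delta S)^{\diamond m},Q^i(\delta S)^{\diamond m}\rangle=m!\,\Gamma_\theta(i)^m$ under (G). Under (F) this holds for $m\le1$, while $S^{\diamond m}=0$ for $m\ge2$. Different $\gamma$ give terms in orthogonal $Q$-invariant subspaces. Hence
\[
\langle\rho_N,Q^i\rho_N\rangle=\sum_{\gamma_0+\dots+\gamma_s=N}\frac{\kappa_\gamma^2}{\gamma!}\,\Gamma_\theta(i)^{\gamma_0}\,\Gamma_{\theta'}(i)^{N-\gamma_0},
\]
with the restriction $\gamma_a\le1$ under (F). This is a polynomial in $s$ of degree at most $N$, so \eqref{Hlambda} takes its derivative at $s=0$. By \eqref{gen}, the result is \eqref{res}. \qed

\subsection{Proof of Theorem \ref{thm:finite}(ii)}

Here $\tau_N=0$ for $N\ge3$, so Lemma~\ref{lem:res} detects no pole. The poles appear at a higher order. Let $q$ be an odd prime, $\zeta$ a primitive $q$th root of unity, $\omega=(\zeta,\zeta)$ and $N=2q$. In Section~\ref{sec:replica}, take $\delta'=\delta$ and put $t=\delta^2$. Then
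\[
V=\exp\Big(t\sum_{a<b}x_ax_b\Big).
\]
In this proof, orders refer to powers of $t$.

\medskip
\emph{Step 1: the order of the first pole.} Write $\psi=\sum_A\psi_A\prod_{a\in A}x_a$, where $A$ ranges over sets of replicas. Only even $|A|$ occur. Let $\lambda_A$ be the eigenvalue of $Q$ on $\prod_{a\in A}x_a$. Define cumulants $c_A$ by requiring $\psi_A$ to be the sum, over the partitions of $A$, of the products of $c_B$ over the blocks $B$.

For the moment, give each pair its own variable $t_{ab}$. Suppose that the replicas split into two groups, with $t_{ab}=0$ between the groups. By uniqueness, $\psi$ is then the product of the eigenvectors of the two groups. So $c_A=0$ if $A$ meets both groups, and otherwise $c_A$ is computed within one group. Thus the graph of each monomial in $c_A$ must connect $A$. It follows that $c_A=O(t^{|A|-1})$. The coefficient of $t^{|A|-1}$ comes from spanning trees of $A$, and does not depend on the other replicas.

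We now use induction on the order $m\le N-1$. If $N$ does not divide $|A|$, then $\lambda_A\ne1$ at $\omega$, and \eqref{rec} shows that $\psi_A^{(m)}$ is regular. If $|A|\ge N$, then $\psi_A^{(m)}-c_A^{(m)}$ is a polynomial in coefficients of lower order. Moreover $c_A^{(m)}=0$ unless $m=N-1$ and $|A|=N$. So $\psi$ is regular below order $N-1$, and
\[
\psi^{(N-1)}\equiv\sum_{|A|=N}\frac{\varrho_A}{1-\lambda_A}\prod_{a\in A}x_a,\qquad\varrho_A=(1-\lambda_A)\,c_A^{(N-1)}.
\]
By \eqref{rec}, $\varrho_A$ is regular. Denote it by $\varrho_1$ if $A$ contains replica $0$, and by $\varrho_0$ otherwise. Neither depends on $s$, and on $\lambda'=\lambda$ both equal one function $\varrho(\lambda)$.

By \eqref{wigner} and \eqref{Hlambda}, $H$ is regular below order $2N-2$. Since $N$ is even,
\[
[t^{2N-2}]H\equiv-\frac{\varrho_0^2}N\,\frac{\lambda'^N}{1-\lambda'^N}+\frac{\varrho_1^2}{N-1}\,\frac{\lambda\lambda'^{N-1}}{1-\lambda\lambda'^{N-1}}.
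\]
For $H(0,\theta')$, replica $0$ is absent and only the first term remains. If $\varrho(\zeta)\neq0$, then at this order $K(\theta,0)$ and $K(0,\theta)$ have simple poles at $\zeta$, and $I_{\lambda\lambda}$ has a triple pole. Lemma~\ref{lem:crit}, with $q$ ranging over the odd primes, then proves the theorem. It remains to show that $\varrho(\zeta)\ne0$.

\medskip
\emph{Step 2: an equation for the leading cumulants.} Take $r$ replicas with a common $\lambda\in(0,1)$. For $u\in[0,1]$, normalize $V^uQ\psi$ to have mean one. The result is $Q\psi$ at $u=0$ and $\psi$ at $u=1$. The factorization argument of Step~1 applies to it. Its cumulant for a set of size $j$ is therefore $w_j(u)t^{j-1}+O(t^j)$, where $w_j$ does not depend on $r\ge j$. Put
\[
W(u,\xi)=\sum_jw_j(u)\frac{\xi^j}{j!},\qquad\text{so that}\qquad W(0,\xi)=W(1,\lambda\xi).
\]

Encode a symmetric function, with coefficient $\psi_j$ on sets of size $j$, by $\Psi(z)=\sum_j\psi_jz^j/j!$. Multiplication by $\sum_ax_a$ replaces $\psi_j$ by $j\psi_{j-1}+(r-j)\psi_{j+1}$. So it acts as $D=z+r\partial_z-z\partial_z^2$. Since $2\sum_{a<b}x_ax_b=(\sum_ax_a)^2-r$, our normalized function satisfies
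\[
\partial_u\Psi=\tfrac t2D^2\Psi-c\,\Psi\pmod{z^{r-3}},
\]
where $c$ does not depend on $z$.

Substitute $z=\xi/t$. To the orders considered, $t\log\Psi=W+O(t)$, and
\[
tD=\xi+rt\,(t\partial_\xi)-\xi\,(t\partial_\xi)^2 .
\]
Conjugation by $\Psi$ replaces $t\partial_\xi$ by $W_\xi+O(t)$. Set $t=0$ and let $r$ increase. As $W(u,0)=0$, we obtain
\[
W_u=\tfrac12\xi^2(1-W_\xi^2)^2 .
\]
In particular, $w_2(u)=u+\lambda^2/(1-\lambda^2)>0$.

Let $G(u,m)=\xi m-W(u,\xi)$, with $m=W_\xi$, be the formal Legendre transform. In the variable $\eta=\operatorname{artanh}m$, it satisfies $G_u=-\frac12G_\eta^2$. Along a characteristic of this equation, $\sigma=G_\eta$ is constant, $\eta$ increases at rate $\sigma$, and $G$ increases at rate $\sigma^2/2$. Write $G(m)=G(1,m)$, so that $G(0,\lambda m)=G(m)$. The characteristic starting from $\lambda m$ gives
\begin{equation}\label{HJ}
G(\tilde m)-G(m)=\frac{\sigma^2}2,\qquad
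\sigma=\frac{1-\lambda^2m^2}{\lambda}\,G'(m),\qquad
\tilde m=\frac{\lambda m+\tanh\sigma}{1+\lambda m\tanh\sigma}.
\end{equation}
This is an identity of formal series in $m$ with coefficients rational in $\lambda$. The series $G$ is even and begins with $(1-\lambda^2)m^2/2$.

\medskip
\emph{Step 3: reduction modulo $q$.} Suppose that $\varrho(\zeta)=0$. Then $w_2(1),\dots,w_N(1)$ are regular at $\zeta$, and $w_2(1)$ is nonzero there. So the coefficients of $G$ up to $m^N$ are regular, and \eqref{HJ} holds at $\lambda=\zeta$ modulo $m^{N+1}$. We work modulo $m^{N+1}$ from now on.

Let $\varepsilon=1-\zeta$, and let $\mathcal O$ be the localization of $\mathbf Z[\zeta]$ at the prime $\varepsilon$. Its residue field is $\mathbf F_q$, and $q/\varepsilon^{q-1}$ is a unit. Put $G=\varepsilon h$ and $\sigma=\varepsilon P$. Then \eqref{HJ} says that
\[
\mathcal E(h):=\frac{h(\tilde m)-h(m)}\varepsilon-\frac{P^2}2=0 .
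\]

The coefficient of $x^j$ in $\tanh x$ lies in $\mathbf Z/j!$. Comparing coefficients of $x^q$ in $x=\sum_{j\text{ odd}}(\tanh x)^j/j$ shows that the coefficient of $x^q$ is $-1/q$ plus a $q$-integral number. Hence, up to degree $2q$, the series $\varepsilon^{-1}\tanh(\varepsilon P)$ has coefficients in $\mathcal O$. It reduces modulo $\varepsilon$ to $P+aP^q$, with $a\ne0$ in $\mathbf F_q$.

It follows that $\mathcal E(h)$ has coefficients in $\mathcal O$ whenever $h$ does. In that case $(\tilde m-m)/\varepsilon$ reduces to $-m+(1-m^2)(P+aP^q)$. Therefore, modulo $\varepsilon$,
\begin{equation}\label{reduced}
P=(1-m^2)h'(m),\qquad\mathcal E(h)=P\Big(\frac P2+aP^q-\frac m{1-m^2}\Big).
\end{equation}

Write $h=\sum h_jm^j$, where $h_2=(1+\zeta)/2\in\mathcal O$. We have $\tilde m=m/\zeta+O(m^3)$ and $G'(\tilde m)-\sigma=O(m^3)$. So, for even $j\ge4$, the coefficient $h_j$ first enters $\mathcal E(h)$ at degree $j$, with multiplier $(\zeta^{-j}-1)/\varepsilon$. This multiplier reduces to $j$, so it is a unit for even $j<2q$. It is exactly zero for $j=2q$. By induction, $h_j\in\mathcal O$ for $j<N$. We may also delete $h_Nm^N$ without changing the equation. Thus $h$ may be taken to be a polynomial over $\mathcal O$ of degree at most $2q-2$.

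Now work in $\mathbf F_q[[m]]$. Since $P=2m+O(m^3)$, we have $P^q=2m^q+O(m^{3q})$. Equation \eqref{reduced} gives
\[
h'(m)=\frac{2m}{(1-m^2)^2}-\frac{4a\,m^q}{1-m^2}\pmod{m^{2q}}.
\]
The coefficient of $m^{2q-1}$ is zero on the left. On the right it is $2q-4a=-4a\ne0$. This contradiction proves that $\varrho(\zeta)\neq0$. \qed

\subsection{Proof of Lemma \ref{lem:smooth}}\label{sec:smooth}

Let $(X^0,Y)$ have law $P^\theta$ on the sites $1,\dots,n$. Given this pair, let $X^1,X^2,\dots$ be independent draws from the posterior law of the hidden path given $Y$, computed under $\theta'$. Write $\mathbf E$ for the joint expectation, and put
\[
\mathcal L^a=\sum_{i=2}^n\log p_{\lambda_a}(X^a_{i-1},X^a_i)+\sum_{i=1}^ng(Y_i,\delta_aS(X_i^a)).
\]
Here $p_\lambda$ is the transition density, and $(\delta_a,\lambda_a)$ is $\theta$ for $a=0$ and $\theta'$ otherwise. The constants $C$, $c>0$ and $\rho<1$ below are uniform in $n$ and in $\theta,\theta'$ in a small box $\mathcal U$.

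We use the Brascamp-Lieb inequality \cite{BL} in the following form. If a density is proportional to $e^{-\mathcal H}$ and $\nabla^2\mathcal H\ge c\,\mathrm{Id}$, then $\Var\Phi\le c^{-1}E|\nabla\Phi|^2$. Applied to powers, it bounds all central moments of each coordinate in terms of $c$.

\medskip
\emph{Step 1: moments.} We claim that the states $X_i^a$, the summands of $\mathcal L^a$, and all parameter derivatives of these summands have uniformly bounded moments of every order. For $a=0$, and for all $a$ under (F), this follows directly from C2.

Under (G), the posterior density is proportional to $e^{-\mathcal H}$, where
\[
\mathcal H(x)=\tfrac12x^tAx-\sum_ig(Y_i,\delta'S(x_i)).
\]
For each factor, the precision matrix $A$ is tridiagonal and uniformly strictly diagonally dominant. By C1, $\nabla^2\mathcal H\ge c\,\mathrm{Id}$ when $\delta_0$ is small. If $\rho$ is close to one, diagonal dominance also gives
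\[
\sum_j\rho^{|i-j|}\,x_j\cdot(Ax)_j\ge c\sum_j\rho^{|i-j|}|x_j|^2 .
\]
By C1, $z\,\partial_zg(y,z)\le|z||T(y)|+Cz^2$. By integration by parts, the posterior mean of $x_j\cdot\nabla_j\mathcal H$ is $k$. For small $\delta_0$, these three facts yield
\[
\mathbf E\big(|X_i^1|^2\,\big|\,Y\big)\le C\sum_j\rho^{|i-j|}\{1+T(Y_j)^2\}.
\]
The posterior central moments are bounded, so all moments of $X_i^1$ are bounded.

Next let $g_i=g(Y_i,\delta'S(X_i^1))$. Its positive part is controlled by $g(y,z)\le|z||T(y)|+Cz^2$. Given $Y$ and the other sites, $X_i^1$ has a normal law tilted by $e^{g_i}$. The mean $\mu_i$ of that normal law is linear in the neighboring states. Integrating over the unit ball and using C2, we see that the normalizing constant is at least $\exp[-C\{w(Y_i)+|\mu_i|^2\}]$. So the conditional probability that $g_i<-u$ is at most
\[
\exp[-u+C\{w(Y_i)+|\mu_i|^2\}].
\]
All moments of $g_i$ are therefore bounded, and C2 gives the claim.

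For fixed $n$, these bounds show that all parameter derivatives of the integrands used here and in Section~\ref{sec:replica} have locally bounded absolute integrals. By Sobolev's inequality in the parameter, their local suprema are integrable. This justifies differentiation under the integral signs.

\medskip
\emph{Step 2: forgetting.} The posterior path is a Markov chain in both time directions. Fix a state $x_*$. Let $|\Phi|\le1$ depend only on sites $\ge i+m$, or only on sites $\le i-m$, where $m\geq1$. We claim that
\begin{equation}\label{forget}
\big|\mathbf E(\Phi\,|\,Y,X^1_i=x)-\mathbf E(\Phi\,|\,Y,X_i^1=x_*)\big|\le C\rho^m(1+|x|),
\end{equation}
where $|x|$ is read as $0$ under (F). By reversibility, it suffices to treat the forward direction. Under (F), every posterior kernel satisfies Doeblin's condition with constant $\min p_{\lambda'}/\max p_{\lambda'}$, which proves \eqref{forget}.

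Under (G), rescale the coordinates so that the prior kernel is $N(Dx,\mathrm{Id})$, with $D=\operatorname{diag}(\lambda')$. Choose $a\in(0,1)$ with $\|D\|/(1-a)\le\rho<1$. The posterior kernel $P_i(x,\cdot)$ has density proportional to
\[
\exp(-|x'-Dx|^2/2)\,\beta_{i+1}(x'),
\]
where $\beta_{i+1}(x')$ is the likelihood of $Y_{i+1:n}$ given $X_{i+1}=x'$. Suppose that $\nabla^2\log\beta_{i+1}\le a\,\mathrm{Id}$. Then the covariance matrix $\Sigma$ of this kernel is at most $(1-a)^{-1}\mathrm{Id}$. Hence, for small $\delta_0$,
\[
\nabla^2\log\beta_i\le D(\Sigma-\mathrm{Id})D+C\delta_0^2\,\mathrm{Id}\le(\rho a+C\delta_0^2)\,\mathrm{Id}\le a\,\mathrm{Id}.
\]
The bound holds at $i=n$ by C1, and so for all $i$ by backward induction. Finally,
\[
\nabla P_i\Phi(x)=D\Cov\{X',\Phi(X')\},\qquad X'\sim P_i(x,\cdot).
\]
By the Brascamp-Lieb inequality, $P_i$ maps functions bounded by one to $C$-Lipschitz functions, and multiplies Lipschitz constants by at most $\rho$. This proves \eqref{forget}. It extends to finitely many posterior draws by changing one starting state at a time.

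\medskip
\emph{Step 3: cumulants.} Let $\Phi$ and $\Phi'$ be bounded by one and depend on $(Y,X^0,\dots,X^p)$ at sites $\le i$ and $\ge i+3m$, respectively. They are conditionally independent given $(X^0,Y)$ and the states of $X^1,\dots,X^p$ at $i+m$ and $i+2m$. By \eqref{forget} and Step~1, replacing these states by $x_*$ changes both conditional means by $O(\rho^m)$ in $L^1$. The resulting variables are bounded functions of $(X^0,Y)$ at sites $\le i+m$ and $\ge i+2m$. Since $(X^0,Y)$ is geometrically mixing,
\[
|\Cov(\Phi,\Phi')|\le C\rho^m .
\]

Davydov's inequality \cite{Davydov} bounds a covariance by a constant times the square root of the strong mixing coefficient times the two $L^4$ norms. Consider a joint cumulant of finitely many of the summands in Step~1, and split them at the largest gap between their sites. Each moment in the cumulant factorizes across this gap, up to an exponentially small error. The cumulant vanishes under exact factorization, so it is exponentially small in the largest gap. Summing over sites, we find that every joint cumulant of derivatives of the $\mathcal L^a$ is $O(n)$.

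\medskip
\emph{Step 4: derivatives.} We have $\partial_{\theta'}H_n=\mathbf E\,\partial_{\theta'}\mathcal L^1$. If $\Phi$ is a polynomial in derivatives of $\mathcal L^0,\dots,\mathcal L^p$, then
\begin{align*}
\partial_\theta\mathbf E\Phi&=\mathbf E\,\partial_\theta\Phi+\mathbf E\big[\Phi\,\partial_\theta\mathcal L^0\big],\\
\partial_{\theta'}\mathbf E\Phi&=\mathbf E\,\partial_{\theta'}\Phi+\mathbf E\Big[\Phi\Big(\sum_{a=1}^p\partial_{\theta'}\mathcal L^a-p\,\partial_{\theta'}\mathcal L^{p+1}\Big)\Big].
\end{align*}
Both multipliers of $\Phi$ have mean zero. So the derivative of a joint cumulant is a sum of joint cumulants, obtained by differentiating one argument or by appending the multiplier. By Step~3, every derivative of $\partial_{\theta'}H_n$ is $O(n)$. Since $H_n=0$ at $\delta'=0$, integration in $\delta'$ gives the same bound for $H_n$ and its remaining derivatives.

\medskip
\emph{Step 5: convergence.} Let $\Phi$ be a bounded function of $(Y_i,X_{i-1}^1,X_i^1)$, with $m<i\le n-m$. Its posterior mean given the state at $i+m$ is the same for the observation windows $[1,n]$ and $[1,i+m]$. By \eqref{forget} and Step~1, the two values of $\mathbf E\Phi$ differ by $O(\rho^m)$. In the same way, we may shorten the window to $[i-m,i+m]$. For this window, stationarity makes the value independent of $i$ and $n$. So $\mathbf E\Phi$ converges as $i$ and $n-i$ tend to infinity.

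By truncation and Step~1, this also holds for the summands of $\partial_{\delta'}\mathcal L^1$. Hence $\partial_{\delta'}H_n/n$ converges pointwise and boundedly, and so does $H_n/n$. Step~4 and the Arzel\`a-Ascoli theorem give locally uniform convergence of all derivatives.

Finally, $\log L_n(\theta')$ is the integral in $\delta'$, starting from $0$, of $\mathbf E(\partial_{\delta'}\mathcal L^1\,|\,Y)$. By Step~3 and Jensen's inequality, its fourth central moment is $O(n^2)$. The Borel-Cantelli lemma gives the almost sure convergence. \qed

\end{document}
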